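# Constrained Semialgebraic Volume Optimization: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Jasour and Lagoa proposed semidefinite programs for maximizing the volume of a parametrized semialgebraic set that must stay inside a second such set. Their main claim is that the optimal values of these programs converge to the optimal volume. We give a short proof of this claim after replacing one constraint of the programs. Containment is imposed by a single explicit localizing matrix. This removes the preliminary sum of squares stage, the approximation of indicator functions, and the Positivstellensatz. The proof covers all polynomial data and all finite measures, and it also gives convergence of optimal solutions. Some change is unavoidable: an example shows that the convergence theorem is false for the original construction. We also prove a corrected theorem for that construction.

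## I. Introduction

The aim of this paper is a short and complete convergence proof for the moment approach to *constrained volume optimization*. Consider the sets

$$\mathcal S_l(a):=\{x\in\chi:\ \mathcal P_{lj}(x,a)\ge0,\ j=1,\dots,o_l\},\qquad l=1,2,\tag{1}$$

where the $\mathcal P_{lj}$ are polynomials and $a$ is a design parameter. Given a measure $\mu_x$, the problem is

$$\mathbf P^*_{\rm vol}:=\sup_{a\in\mathcal A}\ \mu_x(\mathcal S_1(a))\qquad\text{s.t.}\quad\mathcal S_1(a)\subseteq\mathcal S_2(a).\tag{2}$$

For instance, to estimate a region of attraction, one takes for $\mathcal S_1(a)$ a sublevel set of a candidate Lyapunov function, and for $\mathcal S_2(a)$ the set where that function decreases at a prescribed rate. The inequality defining $\mathcal S_2(a)$ is then tight at the equilibrium for every $a$. A useful theorem therefore cannot assume strict feasibility.

Jasour and Lagoa [1] treat (2) in two stages. They first approximate the feasible parameters from inside, using a function that majorizes the indicator of the infeasible ones. They then maximize the volume over this approximation, by a linear program (LP) on measures and its semidefinite programming (SDP) relaxations. Their convergence theorem [1, Theorem 5] asserts that, if (2) has a unique solution, then the optimal values, the optimal measures, and the points of their supports all converge to those of (2).

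That statement is false as printed (Section IV-C), because approximation in measure can lose the optimal parameter. We prove all three conclusions, with no added hypothesis, after replacing the first stage by an explicit formula. The proof has two parts.

1. A parameter $a$ is feasible exactly when, for some $k$, an explicit polynomial $G_k(\cdot,a)$ is nonnegative on a fixed box.
2. A function whose integral against every polynomial square is nonnegative is itself nonnegative. This one fact handles both the containment and the volume.

The main result is Theorem 2. Its proof consists of Lemma 1 and Appendices A–C.

### A. Previous Work

Computing a volume by maximizing the mass of a dominated measure is due to Henrion, Lasserre and Savorgnan [2]. Jasour, Aybat and Lagoa [3] made the dominating measure a product with an unknown factor, and proved convergence when there is no containment constraint. Our LP, and our extraction of limits of moment sequences, follow [1] and [3]. Convergence for general moment problems with closed support constraints is proved in [4], and a related parametric volume problem is treated in [5]. Inner approximations in measure of sets defined by quantifiers are developed in [6].

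The test for nonnegativity by integration against squares is Lasserre's [7]. Hu, Klep and Nie [8] use it to impose a polynomial inequality for all points of a *fixed* set, and our new matrix is of their type. In (2) the quantified set $\mathcal S_1(a)$ moves with $a$, as in generalized semi-infinite programming [9], and the feasible set need not be closed. Lemma 2 reduces this situation to that of a fixed set. It uses the Łojasiewicz inequality in the manner familiar from exact penalization [10].

Appendix C also contains two classical arguments, written out in full. One is the spectral solution of the moment problem on a cube [11]. The other is von Neumann's Hilbert space construction of a density, which here recovers a result of [12].

The contribution of this paper is the reduction in Lemma 2, the one-stage proof that it permits, and the correction to [1]. We know of no earlier convergence proof for (2) at this level of generality.

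### B. The Sequel

Section II fixes notation and states the classical results that we use. Section III gives the precise setting. Section IV presents the LP, the SDPs and the convergence theorem, followed by the counterexample. Section V concludes, and the appendices contain the proofs.

## II. Notation and Preliminary Results

### A. Measures and Moments

All measures are finite, nonnegative and Borel. We write $\mathcal M_+(X)$ for the measures whose support lies in $X$, and $\mu\preccurlyeq\nu$ when $\nu-\mu$ is nonnegative.

A sequence $\mathbf y=(y_\alpha)$ indexed by monomials defines a linear functional $L_{\mathbf y}\big(\sum p_\alpha u^\alpha\big)=\sum p_\alpha y_\alpha$. For a polynomial $g$, the *localizing matrix* $M_r(\mathbf y;g)$ is the matrix of the quadratic form $q\mapsto L_{\mathbf y}(gq^2)$ on polynomials of degree at most $r$. The *moment matrix* is $M_r(\mathbf y):=M_r(\mathbf y;1)$. The sequence $\mathbf y\times\mathbf y'$ has entries $y_\alpha y'_\beta$, so the moments of a product measure form the product of the two moment sequences.

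### B. Preliminary Results on Measures and Polynomials

Apart from elementary measure theory, the Weierstrass theorem and the Riesz theorem for Hilbert spaces, we use two results.

**Łojasiewicz Inequality** [13, Corollary 2.6.7]**:** Let $f,g$ be polynomials and let $Z$ be a compact box. If $g$ vanishes at every zero of $f$ in $Z$, then $|g|^N\le c|f|$ on $Z$ for some integer $N\ge1$ and some $c>0$.

**Spectral Theorem:** Let $T_1,\dots,T_m$ be commuting self-adjoint operators of norm at most one on a Hilbert space, and let $e$ be a unit vector. Then there is a probability measure $\rho$ on $[-1,1]^m$ with $\langle p(T)e,e\rangle=\int p\,d\rho$ for every real polynomial $p$.

**Lemma 1:** *Let $\nu$ have compact support and let $g\in L^1(\nu)$. If $\int gq^2\,d\nu\ge0$ for every polynomial $q$, then $g\ge0$ $\nu$-almost everywhere.*

*Proof:* Let $\varphi\ge0$ be continuous. Approximating $\sqrt\varphi$ by polynomials, uniformly on the support of $\nu$, gives $\int g\varphi\,d\nu\ge0$. Let $E\subseteq\{g<0\}$ be compact and nonempty. Taking $\varphi=\max(0,1-l\operatorname{dist}(\cdot,E))$ and letting $l\to\infty$ gives $\int_Eg\,d\nu\ge0$, so $\nu(E)=0$. Inner regularity finishes the proof. ∎

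## III. Problem Statement

As in [1], let $\chi=[-1,1]^n$ and $\mathcal A=[-1,1]^m$, and let $\mu_x\in\mathcal M_+(\chi)$. Dividing each polynomial by a positive constant, we arrange that $|\mathcal P_{lj}|\le1$ on $\chi\times\mathcal A$. Nothing else is assumed. In particular, we do not need Putinar's property or the interior condition in [1, Assumption 1]. Define

$$\mathcal K_1:=\{(x,a)\in\chi\times\mathcal A:\ x\in\mathcal S_1(a)\},\qquad v(a):=\mu_x(\mathcal S_1(a)),$$

$$\mathcal A_{\mathcal F}:=\{a\in\mathcal A:\ \mathcal S_1(a)\subseteq\mathcal S_2(a)\}.$$

Then $\mathbf P^*_{\rm vol}=\sup_{\mathcal A_{\mathcal F}}v$, with the convention $\sup\emptyset=-\infty$.

The function $v$ is upper semicontinuous. Indeed, $\mathcal K_1$ is closed, so $a_i\to a$ implies $\limsup\mathbf 1_{\mathcal K_1}(x,a_i)\le\mathbf 1_{\mathcal K_1}(x,a)$ for all $x$, and the reverse Fatou lemma applies.

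## IV. Equivalent Convex Problem on Measures and Moments

### A. Linear Program on Measures

For a set of parameters $C\subseteq\mathcal A$, consider the LP

$$\begin{aligned}\mathbf P(C):=\ &\sup_{\mu,\mu_a}\int d\mu\\ \text{s.t.}\quad&\mu\preccurlyeq\mu_x\times\mu_a,\qquad\mu\in\mathcal M_+(\mathcal K_1),\\&\mu_a\in\mathcal M_+(C)\ \text{is a probability measure.}\end{aligned}\tag{3}$$

For $b\in\mathcal A$, write $\mu^{[b]}:=\mathbf 1_{\mathcal K_1}\cdot(\mu_x\times\delta_b)$, where $\delta_b$ is the Dirac measure at $b$.

**Theorem 1:** *For every $C\subseteq\mathcal A$:*

*i) $\mathbf P(C)=\sup_Cv$.*

*ii) A feasible pair is optimal if and only if $\mu=\mathbf 1_{\mathcal K_1}\cdot(\mu_x\times\mu_a)$ and every point of $\operatorname{supp}\mu_a$ maximizes $v$ on $C$.*

*Proof:* See Appendix A.

The case $C=\mathcal A_{\mathcal F}$ is the equivalence in [1, Theorem 3], whose support constraint says $\operatorname{supp}\mu_a\subseteq\mathcal A_{\mathcal F}$ when $\operatorname{supp}\mu_x=\chi$. The optimal measure is written in [1] without the factor $\mathbf 1_{\mathcal K_1}$, which is needed for feasibility.

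We now describe $\mathcal A_{\mathcal F}$ explicitly. Introduce slack variables $s$ and $t$, and let

$$z=(x,s,t)\in Z:=\chi\times[0,1]^{o_1}\times[0,1].$$

For $k\ge1$, put

$$D(z,a):=\sum_{j=1}^{o_1}\big(\mathcal P_{1j}(x,a)-s_j\big)^2+\prod_{j=1}^{o_2}\big(\mathcal P_{2j}(x,a)+t\big)^2,\tag{4}$$

$$G_k:=kD-t^k,\qquad\mathcal A_k:=\{a\in\mathcal A:\ G_k(z,a)\ge0\ \text{ for all }z\in Z\}.\tag{5}$$

A zero of $D$ with $t>0$ records a point of $\mathcal S_1(a)$ that violates a constraint of $\mathcal S_2(a)$ by the amount $t$.

**Lemma 2:** *The sets $\mathcal A_k$ are compact and increasing, and their union is $\mathcal A_{\mathcal F}$.*

*Proof:* See Appendix B.

Thus the sets $\mathcal A_k$ lie in $\mathcal A_{\mathcal F}$ and converge to it in Lebesgue measure, which is what [1] asks of its first stage. In addition, they eventually contain each feasible point.

### B. Finite Semidefinite Program on Moments

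Let $\mathbf y_x$ be the moment sequence of $\mu_x$, and let $\mathbf y_z$ be that of the Lebesgue measure $\lambda$ on $Z$. Both are data. Set $r_0=\lceil\deg D/2\rceil$ and $r_j=\lceil\deg\mathcal P_{1j}/2\rceil$. For $r\ge\max(1,r_0,\dots,r_{o_1})$, the unknowns are sequences $\mathbf y$ and $\mathbf y_a$, indexed by the monomials of degree at most $2r$ in $(x,a)$ and in $a$ respectively. Consider the SDP

$$\mathbf P_{k,r}:=\sup_{\mathbf y,\mathbf y_a}\ (\mathbf y)_0\tag{6}$$

subject to

$$M_r(\mathbf y)\succcurlyeq0,\qquad M_{r-r_j}(\mathbf y;\mathcal P_{1j})\succcurlyeq0,\quad j=1,\dots,o_1,\tag{6a}$$

$$(\mathbf y_a)_0=1,\qquad M_r(\mathbf y_a)\succcurlyeq0,\qquad M_{r-1}(\mathbf y_a;1-a_i^2)\succcurlyeq0,\quad i=1,\dots,m,\tag{6b}$$

$$M_r(\mathbf y_x\times\mathbf y_a-\mathbf y)\succcurlyeq0,\tag{6c}$$

$$M_{r-r_0}(\mathbf y_z\times\mathbf y_a;G_k)\succcurlyeq0.\tag{6d}$$

Constraints (6a)–(6c) are those of [1]. Constraint (6d) replaces the matrix that [1] builds from the solution of its first stage. It is linear in $\mathbf y_a$. Since $t^k$ does not involve $a$, it uses only entries of $\mathbf y_a$ of degree at most $2r$, and its size does not depend on $k$.

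**Theorem 2:** *Let $\mathbf P_k:=\sup_{\mathcal A_k}v$.*

*i) As $r\to\infty$, $\mathbf P_{k,r}$ decreases to $\mathbf P_k$. As $k\to\infty$, $\mathbf P_k$ increases to $\mathbf P^*_{\rm vol}$. Hence*

$$\lim_{k\to\infty}\ \lim_{r\to\infty}\mathbf P_{k,r}=\mathbf P^*_{\rm vol}.$$

*ii) Fix $k$ with $\mathcal A_k\ne\emptyset$. Then (6) has an optimal solution $(\mathbf y^r,\mathbf y_a^r)$ for every $r$. Every subsequence of these solutions has a further subsequence converging entrywise to the moments of an optimal pair $(\mu,\mu_a)$ of (3) with $C=\mathcal A_k$. Every point of $\operatorname{supp}\mu_a$ is feasible for (2) and has volume $\mathbf P_k$.*

*iii) Suppose that (2) has an optimal solution $a^*$. Then there is $k_0$ such that, for each $k\ge k_0$, we have $\lim_r\mathbf P_{k,r}=\mathbf P_k=\mathbf P^*_{\rm vol}$ and the points in ii) solve (2). If $a^*$ is unique, then for these $k$ the only optimal pair of (3) with $C=\mathcal A_k$ is $(\mu^{[a^*]},\delta_{a^*})$, and the whole sequence $(\mathbf y^r,\mathbf y_a^r)$ converges entrywise to its moments.*

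*Proof:* See Appendix C.

Part iii) contains the three conclusions of [1, Theorem 5], with the sets $\mathcal A_k$ as inner approximations. At the level of the LP they hold exactly after finitely many steps. At the level of the SDP, the first-order moments in $\mathbf y_a^r$ converge to $a^*$.

**Remark 1:** As in [1], there are two indices, one for the feasible set and one for the relaxation order. If (2) has a solution, any fixed $k\ge k_0$ gives a single sequence of SDPs whose values converge to $\mathbf P^*_{\rm vol}$. For any feasible problem, such a sequence is obtained by choosing, for large $k$, an order $r(k)$ with $\mathbf P_{k,r(k)}\le\mathbf P_k+1/k$. We claim no bound on $k_0$ or $r(k)$, and no rate of convergence.

### C. Illustrative Example

The following example shows why the first stage of [1] has to be changed. Let $n=m=1$, let $\mu_x$ be Lebesgue measure on $[-1,1]$, and take

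$$\mathcal S_1(a)=\{x:\ a(1-2a)\ge0,\ \ ax\ge0,\ \ 1-x^2-a^2\ge0\},$$

$$\mathcal S_2(a)=\{x:\ x-a(1-2a)\ge0,\ \ 1-x^2-a^2\ge0\}.$$

Both descriptions contain the unit disc constraint, so [1, Assumption 1] holds. There are four cases.

| Parameter | $\mathcal S_1(a)$ | Contained in $\mathcal S_2(a)$? |
|---|---|---|
| $a\notin[0,\frac12]$ | $\emptyset$ | yes |
| $a=0$ | $[-1,1]$ | no, $x=-1$ fails |
| $0<a<\frac12$ | $[0,\sqrt{1-a^2}]$ | no, $x=0$ fails |
| $a=\frac12$ | $[0,\sqrt3/2]$ | yes |

Hence $a^*=\frac12$ is the unique solution, and $\mathbf P^*_{\rm vol}=\sqrt3/2$.

The inner approximations in [1] are sets $C=\{f<1\}$, where $f$ is continuous and $f\ge1$ on $\mathcal A\setminus\mathcal A_{\mathcal F}=[0,\frac12)$. Continuity forces $f(\frac12)\ge1$. So $v=0$ on $C$, and $\mathbf P(C)=0$ whenever $C$ is nonempty. Therefore [1, Theorem 5] fails here for every choice of the approximating functions.

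A remark in [1, Section V-B] introduces a margin $\epsilon>0$, so that only violations of size at least $\epsilon$ are excluded. This does not repair the theorem. The enlarged feasible set contains the interval $(0,\min(\epsilon,\frac12))$, on which $v(a)=\sqrt{1-a^2}$. Sets converging to it in measure thus give values with lower limit at least $1$, for every $\epsilon$.

In contrast, the programs (6) give the correct value. To normalize, divide $a(1-2a)$ by $3$ and $x-a(1-2a)$ by $4$. With $u=\frac34-x^2$,

$$D(z,\tfrac12)=s_1^2+(x/2-s_2)^2+(u-s_3)^2+(x/4+t)^2(u+t)^2.$$

If $x\le-2t$ or $u\le-t/2$, then the second or third term is at least $t^2/4$. Otherwise both $x/4+t$ and $u+t$ exceed $t/2$. In all cases $D\ge t^4/16$, so $a^*\in\mathcal A_{16}$ and $\lim_r\mathbf P_{16,r}=\sqrt3/2$.

For the two-stage construction, the following corrected statement holds. It is not used in the proof of Theorem 2.

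**Theorem 3:** *Let $\mathcal A_{\mathcal F}\ne\emptyset$. Call a sequence of Borel sets $C_i\subseteq\mathcal A_{\mathcal F}$ admissible if the Lebesgue measure of $\mathcal A_{\mathcal F}\setminus C_i$ tends to zero.*

*i) We have $\mathbf P(C_i)\to\mathbf P^*_{\rm vol}$ for every admissible sequence if and only if, for every $\epsilon>0$, the set $N_\epsilon:=\{a\in\mathcal A_{\mathcal F}:v(a)>\mathbf P^*_{\rm vol}-\epsilon\}$ has positive Lebesgue measure.*

*ii) Suppose that this condition holds, and that $a^*\in\mathcal A_{\mathcal F}$ is the only point in the closure of $\mathcal A_{\mathcal F}$ where $v\ge\mathbf P^*_{\rm vol}$. Let $(\mu^i,\mu_a^i)$ be optimal for (3) along an admissible sequence. Then these pairs converge weakly to $(\mu^{[a^*]},\delta_{a^*})$, and any points $a_i\in\operatorname{supp}\mu_a^i$ converge to $a^*$.*

*Proof:* See Appendix D.

## V. Conclusion

The containment constraint in (2) can be imposed by one localizing matrix written directly from the data. The resulting SDPs converge for all polynomial constraints and all finite measures. The proof needs no approximation of indicator functions, no Positivstellensatz and no conic duality. The price is that (6d) is indexed by monomials in $o_1+1$ additional variables. The dual programs of [1, Section VI] play no part in the argument and are not treated here.

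## Appendix A: Proof of Theorem 1

A feasible pair satisfies $\mu\preccurlyeq\mathbf 1_{\mathcal K_1}\cdot(\mu_x\times\mu_a)$. By Fubini's theorem,

$$\int d\mu\ \le\ \int v\,d\mu_a\ \le\ \sup_Cv.\tag{7}$$

For $b\in C$, the pair $(\mu^{[b]},\delta_b)$ is feasible with value $v(b)$. This proves i).

A pair is therefore optimal exactly when both inequalities in (7) are equalities. The first is an equality exactly when $\mu=\mathbf 1_{\mathcal K_1}\cdot(\mu_x\times\mu_a)$. The second is an equality exactly when the set $\{v\ge\sup_Cv\}$ has full $\mu_a$-measure. This set is closed by upper semicontinuity, so it has full measure exactly when it contains $\operatorname{supp}\mu_a$. This proves ii). ∎

## Appendix B: Proof of Lemma 2

Each $\mathcal A_k$ is an intersection of closed subsets of $\mathcal A$, so it is compact. Since $D\ge0$ and $0\le t\le1$, we have $G_k\le G_{k+1}$, so the sets increase.

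By (4), $D(z,a)=0$ exactly when $s_j=\mathcal P_{1j}(x,a)$ for all $j$ and $t=-\mathcal P_{2j}(x,a)$ for some $j$. Since $|\mathcal P_{lj}|\le1$, it follows that

$$a\notin\mathcal A_{\mathcal F}\iff D(\cdot,a)\text{ has a zero in }Z\text{ with }t>0.$$

At such a zero $G_k=-t^k<0$, so an infeasible $a$ lies in no $\mathcal A_k$.

If $a\in\mathcal A_{\mathcal F}$, then $t$ vanishes at every zero of $D(\cdot,a)$ in $Z$. The Łojasiewicz inequality gives $t^N\le cD(z,a)$ on $Z$. For $k\ge\max(N,c)$ we obtain $t^k\le t^N\le kD(z,a)$, that is, $a\in\mathcal A_k$. ∎

## Appendix C: Proof of Theorem 2

Fix $k$. For $b\in\mathcal A_k$, the moments of $(\mu^{[b]},\delta_b)$ satisfy (6a)–(6d), because each quadratic form is the integral of a nonnegative function. Hence $\mathbf P_{k,r}\ge\mathbf P_k$. Truncating feasible points shows that $\mathbf P_{k,r}$ is nonincreasing in $r$. If (6) is infeasible for some $r$, then $\lim_r\mathbf P_{k,r}=-\infty=\mathbf P_k$. Assume from now on that it is feasible for all $r$.

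**Step 1: Passing to the limit.** By (6b), $L_{\mathbf y_a}(a_i^2q^2)\le L_{\mathbf y_a}(q^2)$ when $\deg q<r$. By induction on the degree, the diagonal entries of $M_r(\mathbf y_a)$ are at most $1$. By (6c), those of $M_r(\mathbf y)$ are then at most $\mu_x(\chi)$. No entry of a positive semidefinite matrix exceeds its largest diagonal entry in absolute value. So all unknowns are bounded, uniformly in $r$.

The feasible sets are thus compact, and optimal solutions exist. From any subsequence of them, a diagonal argument extracts an entrywise limit $(\mathbf y,\mathbf y_a)$. This limit satisfies (6a)–(6d) for every $r$, and $(\mathbf y)_0=\lim_r\mathbf P_{k,r}$.

**Step 2: The measure $\mu_a$.** Equip $\mathbb R[a]$ with the positive semidefinite form $\langle p,q\rangle=L_{\mathbf y_a}(pq)$. Multiplication by $a_i$ is symmetric, and $\|a_iq\|\le\|q\|$ by (6b). After factoring out null vectors and completing, these multiplications become commuting self-adjoint operators of norm at most one. The spectral theorem with $e=1$ shows that $\mathbf y_a$ is the moment sequence of a probability measure $\mu_a$ on $\mathcal A$.

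Now (6d) says that $\int G_kq^2\,d(\lambda\times\mu_a)\ge0$ for every polynomial $q$. By Lemma 1 and continuity, $G_k\ge0$ on $\operatorname{supp}(\lambda\times\mu_a)=Z\times\operatorname{supp}\mu_a$. Hence $\operatorname{supp}\mu_a\subseteq\mathcal A_k$.

**Step 3: The measure $\mu$.** Let $\nu=\mu_x\times\mu_a$. The Cauchy–Schwarz inequality for the form $L_{\mathbf y}(pq)$, followed by (6c), gives

$$L_{\mathbf y}(q)^2\le L_{\mathbf y}(1)\,L_{\mathbf y}(q^2)\le L_{\mathbf y}(1)\int q^2\,d\nu.$$

So $L_{\mathbf y}$ is a bounded functional on a subspace of $L^2(\nu)$. By the Riesz theorem, $L_{\mathbf y}(q)=\int qw\,d\nu$ for some $w\in L^2(\nu)$.

By (6a) and (6c), Lemma 1 applies to each of $w$, $1-w$ and $\mathcal P_{1j}w$. Thus, almost everywhere, $0\le w\le1$, and $w=0$ wherever some $\mathcal P_{1j}$ is negative. The measure $\mu:=w\nu$ therefore has moments $\mathbf y$, and $(\mu,\mu_a)$ is feasible for (3) with $C=\mathcal A_k$.

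**Step 4: Conclusion.** By Theorem 1,

$$\mathbf P_k\le\lim_r\mathbf P_{k,r}=\int d\mu\le\mathbf P(\mathcal A_k)=\mathbf P_k.$$

Hence $\lim_r\mathbf P_{k,r}=\mathbf P_k$, and $(\mu,\mu_a)$ is optimal. Lemma 2 shows that $\mathbf P_k$ increases to $\mathbf P^*_{\rm vol}$, which completes i). Theorem 1 ii) and the inclusion $\mathcal A_k\subseteq\mathcal A_{\mathcal F}$ complete ii).

For iii), Lemma 2 gives $k_0$ with $a^*\in\mathcal A_{k_0}$. Then $\mathbf P_k=\mathbf P^*_{\rm vol}$ for $k\ge k_0$, and the points in ii) solve (2). If $a^*$ is unique, Theorem 1 ii) leaves $(\mu^{[a^*]},\delta_{a^*})$ as the only optimal pair. All subsequential limits in ii) then coincide, so the whole sequence converges. ∎

## Appendix D: Proof of Theorem 3

i) If $N_\epsilon$ has positive measure, it meets $C_i$ for all large $i$. Then $\mathbf P^*_{\rm vol}-\epsilon<\mathbf P(C_i)\le\mathbf P^*_{\rm vol}$ by Theorem 1. If some $N_\epsilon$ is null, the constant sequence $C_i=\mathcal A_{\mathcal F}\setminus N_\epsilon$ is admissible and has $\mathbf P(C_i)\le\mathbf P^*_{\rm vol}-\epsilon$.

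ii) By Theorem 1, $v(a_i)=\mathbf P(C_i)\to\mathbf P^*_{\rm vol}$. By upper semicontinuity, every cluster point of $(a_i)$ is a point of the closure of $\mathcal A_{\mathcal F}$ where $v\ge\mathbf P^*_{\rm vol}$. Hence $a_i\to a^*$. The points $a_i$ were arbitrary, so the supports shrink to $a^*$ and $\mu_a^i\to\delta_{a^*}$.

The measures $\mu^i$ have bounded mass on the compact set $\mathcal K_1$, so they are weakly precompact. Any weak cluster point is supported on $\mathcal K_1$, is dominated by $\mu_x\times\delta_{a^*}$, and has mass $\mathbf P^*_{\rm vol}=v(a^*)$. By Theorem 1 with $C=\{a^*\}$, it equals $\mu^{[a^*]}$. ∎
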